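\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,enumerate,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}

\begin{document}

\title{The numerical rank of vertex sharing interactions in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The HODLR2D format compresses the interaction between two squares that share a vertex. This article determines the number $r_\epsilon$ of singular values of such a block that exceed $\epsilon\sigma_1$. Let each square hold $N$ particles, quasi-uniform near the vertex, and let $L=\log(1/\epsilon)$. For the kernels $\log r$, $H_0^{(1)}(\kappa r)$ and $Y_0(\kappa r)$ with $\kappa$ fixed, we prove that
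$r_\epsilon=\pi^{-2}\bigl[L^2-(L-\log N)_+^2\bigr]+O(L^{3/2})$, uniformly in $N$. The thin plate spline obeys the same law with $2\log N$ in place of $\log N$. The kernels $r^{-\alpha}$, $0<\alpha<2$, obey a cubic law whose constant is an explicit integral. In each case the leading term stops growing once $N$ reaches a known power of $1/\epsilon$. For $\log r$ on a uniform grid, we also obtain the leading term of the storage of HODLR2D when $N$ is a power of $1/\epsilon$.

\smallskip\noindent
\textbf{Key words.} Hierarchical matrices, Weak admissibility, Numerical rank, Singular value asymptotics, Potential theory
\end{abstract}

\section{Introduction}

This article concerns the blocks that distinguish HODLR2D from other hierarchical matrices for $N$-body problems, integral equations and radial basis function interpolation. The Fast Multipole Method~\cite{GR} compresses the interaction of well separated clusters. Hackbusch, Khoromskij and Kriemann~\cite{HKK} compress adjacent clusters as well, in one dimension. The HODLR2D format of Kandappan, Gujjula and Ambikasaran~\cite{KGA} carries this idea to the plane by compressing squares that share only a vertex. In support of this choice, \cite{KGA} plots the numerical rank of such a block for five kernels: $1/r$, $\log r$, $H_0^{(1)}$, $Y_0$ and $r^2\log r$. Each curve rises slowly with $N$. We ask which function of $N$ and $\epsilon$ these curves follow, and at what height they level off.

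The available results are upper bounds, stated for entrywise errors. The bound in~\cite{KGA} is $O(\log N\log(\epsilon^{-1}\log N))$ for the logarithmic kernel. Khan, Kandappan and Ambikasaran~\cite{KKA} obtain $O(\log N\log^2(\epsilon^{-1}\log N))$ for general planar kernels, and Singh and Ambikasaran~\cite{SA} treat random particles. Recent formats continue to rely on these bounds~\cite{KA}. Rational approximation gives upper bounds on the singular values of matrices with displacement structure~\cite{BT} and of analytic kernels~\cite{Webb}. We know of no matching lower bound, and no leading constant, for the numerical rank of a vertex sharing block.

Let $L=\log(1/\epsilon)$, and let the $N$ particles of each unit square be quasi-uniform near the vertex (Definition~\ref{def:uniform}). Theorem~\ref{thm:main} gives the following leading terms for the numerical rank, uniformly in $N$.
\begin{enumerate}[(i)]
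\item For $\log r$, $H_0^{(1)}(\kappa r)$ and $Y_0(\kappa r)$ with fixed $\kappa>0$,
\[
\pi^{-2}\bigl[L^2-(L-\log N)_+^2\bigr],\qquad\text{with error }O(L^{3/2}).
\]
\item For $r^2\log r$,
\[
\pi^{-2}\bigl[L^2-(L-2\log N)_+^2\bigr],\qquad\text{with error }O(L^{3/2}).
\]
\item For $r^{-\alpha}$ with fixed $0<\alpha<2$,
\[
\frac{J}{3\pi^2(2-\alpha)}\Bigl[L^3-\bigl(L-(1-\tfrac\alpha2)\log N\bigr)_+^3\Bigr],\qquad\text{with error }O(L^{5/2}),
\]
where $J\approx0.34$ is the integral in~\eqref{eq:J}.
\end{enumerate}
Upper bounds of the right order follow quickly from the subdivision used in~\cite{KGA}. The work lies in the lower bounds and the constants.

The closest sharp results known to us concern other settings. Root-exponential decay with exact constants occurs for Hankel matrices~\cite{Widom}, for homogeneous kernels on an interval~\cite{Laptev}, and in the rational approximation of $x^\alpha$~\cite{Stahl}. Parfenov~\cite{Parfenov} expresses the decay of singular values through capacity for analytic functions restricted to an interior compact set. Our proof also uses three classical ideas: the Mellin transform at a corner, Vekua's map from harmonic functions to Helmholtz solutions~\cite{Vekua}, and interpolation at points that discretize an equilibrium measure~\cite{ST}.

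The proof cuts both squares into rings around the vertex. Each cut changes the rank by no more than the rank of a far-field block, which is of lower order. On a ring, the interaction is nearly invariant under dilation and splits into Fourier modes. These modes have rank two or four in cases (i) and (ii). In case (iii) they have infinite rank and lead to an obstacle problem, which we solve explicitly. Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:rank} proves the theorem, and Section~\ref{sec:hodlr} applies it to HODLR2D.

The main highlights are the following.
\begin{itemize}
\item The leading term of the numerical rank is found for all five kernels plotted in~\cite{KGA}.
\item The four kernels that are fundamental solutions level off at the same height, $L^2/\pi^2$. The kernel $1/r$ levels off at $JL^3/(3\pi^2)$.
\item For $\log r$ on a uniform grid, HODLR2D needs $O(N\log N)$ storage at fixed $\epsilon$. When $N$ is a power of $1/\epsilon$, it needs more than the standard $\mathcal H$-matrix by a factor of order at least $\log N$.
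\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Let $X=[0,1]^2$ and $Y=[-1,0]^2$ contain the particles $x_1,\dots,x_N$ and $y_1,\dots,y_N$. Put $h=N^{-1/2}$ and $K_{ij}=F(|x_i-y_j|)$.

\begin{definition}\label{def:uniform}
The particles are \textbf{quasi-uniform near the vertex}, with constant $C_0$, if no particle lies within $h/C_0$ of the origin and the following hold within distance $1/2$ of the origin. Every disc of radius $h$ contains at most $C_0$ particles, and every point of either box lies within $C_0h$ of a particle of that box.
\end{definition}

Cell-centred grids qualify. So do opposite quarters of a Chebyshev grid on $[-1,1]^2$ with an even number of nodes per side.

\begin{definition}
The \textbf{numerical rank} is $r_\epsilon(K)=\#\{j:\sigma_j(K)>\epsilon\sigma_1(K)\}$, as in~\cite{KGA}.
\end{definition}

For $a>0$ define
\begin{equation}\label{eq:J}
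P(a)=\int_0^{\pi/2}\!\Bigl(\frac a{\sin v}+1\Bigr)^{1/2}dv,\quad
Q(a)=\int_0^{\pi/2}\!\Bigl(\frac a{\sin v}-1\Bigr)_+^{1/2}dv,\quad
J=\int_0^\infty\frac{QP'}{P^3}\,da.
\end{equation}
The function $P$ increases from $\pi/2$ to $\infty$. Dividing both integrands by $\sqrt a$ shows that $Q/P$ is increasing and less than $1$. Hence $0<J<2/\pi$. Each kernel carries three parameters.
\begin{center}
\begin{tabular}{clccc}
\toprule
Type & $F(r)$ & $\gamma$ & $d$ & $D$\\
\midrule
(i) & $\log r$, $H_0^{(1)}(\kappa r)$, $Y_0(\kappa r)$ & $2$ & $1$ & $4/\pi^2$\\
(ii) & $r^2\log r$ & $4$ & $1$ & $8/\pi^2$\\
(iii) & $r^{-\alpha}$, $0<\alpha<2$ & $2-\alpha$ & $2$ & $J/\pi^2$\\
\bottomrule
\end{tabular}
\end{center}
A kernel of type (i) or (ii) is a constant multiple of a fundamental solution of an operator $\Dc$. This operator is $\Delta+\kappa^2$ in type (i), with $\kappa=0$ for $\log r$, and $\Delta^2$ in type (ii).

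Constants $C,c>0$ and implied constants may depend on $F$ and $C_0$, but never on $N$ or $\epsilon$. In the lemmas, $L=\log(1/\epsilon)$ is large.

Rotate the plane by $-\pi/4$ and write
\[
x=e^{-s+i\theta},\qquad y=e^{-s'+i(\pi-\theta')},\qquad \theta,\theta'\in I=[-\pi/4,\pi/4].
\]
With $\psi=\theta+\theta'$, we have
\begin{equation}\label{eq:dist}
|x-y|^2=e^{-s-s'}\bigl(2\cosh(s-s')+2\cos\psi\bigr)\ge\max(|x|,|y|)^2.
\end{equation}
A \textbf{shell} is the part of a box on which $b\le s\le b+1$, where $|b|=O(L)$.

\subsection{Counting singular values}
For a compact operator $A$, let $\Nc(A,t)=\#\{j:\sigma_j(A)>e^{-t}\}$. We write $\Nc(A,t)=\Nc(B,t+O(\delta))+O(r)$ to mean
\[
\Nc(B,t-C\delta)-Cr\le\Nc(A,t)\le\Nc(B,t+C\delta)+Cr .
\]

\begin{definition}
An operator is \textbf{negligible} if, for each fixed $c$, it lies within $e^{-cL}$ in norm of an operator of rank $O(L^d)$. The implied constant may depend on $c$.
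\end{definition}

Multiplying by operators of norm $e^{O(L)}$ preserves this property. If $A-B$ is negligible and $|t|=O(L)$, Weyl's inequalities give
\begin{equation}\label{eq:weyl}
\Nc(A,t)=\Nc(B,t+O(1))+O(L^d).
\end{equation}

\subsection{Far-field interactions}

\begin{lemma}[Multipole expansion]\label{lem:far}
Fix $\lambda>1$ and $c>0$, and let $\rho\ge e^{-O(L)}$. For $|x-x_0|\le\rho$ and $\lambda\rho\le|y-x_0|\le10$, the kernel $F(|x-y|)$ is uniformly within $e^{-cL}$ of a sum of $O(L^d)$ separable terms. Consequently the following blocks are negligible, both in $K/N$ and in the integral operator with kernel $F$:
\begin{enumerate}[(a)]
\item a shell of one box against the whole of the other box;
\item the part $s\ge b+1$ of one box against the part $s\le b$ of the other, where $|b|=O(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x_0=0$ and use complex notation. For $\log r$, truncate
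\[
\log|x-y|=\log|y|-\operatorname{Re}\sum_{j\ge1}\frac{(x/y)^j}{j}
\]
at $j=O(L)$. For $r^2\log r$, multiply this by $|x-y|^2$, which is a sum of four separable terms.

For $H_0^{(1)}$ and $Y_0$, use Graf's addition theorem~\cite[\S10.23]{DLMF}. The power series of the Bessel functions give $|J_j(\kappa|x|)H^{(1)}_j(\kappa|y|)|\le C\lambda^{-j}$ for $j\ge1$. For $r^{-\alpha}$, truncate both binomial series in $|y|^{-\alpha}(1-x/y)^{-\alpha/2}(1-\bar x/\bar y)^{-\alpha/2}$ after $O(L)$ terms.

By~\eqref{eq:dist}, a shell is covered by $O(1)$ discs whose doubles miss the other box. This gives (a). For (b), expand about the vertex.
\end{proof}

\begin{lemma}\label{lem:interior}
Let $F$ be of type (i) or (ii). Let $f\mapsto u$ be a linear map of norm $e^{O(L)}$ into $L^2(\mathcal U)$ whose values satisfy $\Dc u=0$ in $\mathcal U$. Then $f\mapsto u|_{\mathcal U'}$ is negligible in each of the following cases, where $b\ge1$, $R\ge3$ and $b,R=O(L)$:
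\begin{enumerate}[(a)]
\item $\mathcal U$ is the annulus $b<s<b+R$, and $\mathcal U'$ is the annulus $b+1<s<b+R-1$;
\item $\mathcal U=(b-1,b+2)\times(-\pi/2,\pi/2)$ and $\mathcal U'=[b,b+1]\times I$, in the coordinates $(s,\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta$ be a smooth cutoff with compact support in $\mathcal U$. Where $\eta=1$, the function $u$ is a constant multiple of $F*\Dc(\eta u)$. The source $\Dc(\eta u)$ is supported where $\eta$ varies. For the cutoffs below, interior elliptic estimates bound its norm by $e^{O(L)}\|u\|$.

In (a), take $\eta$ radial and varying only where the distance of $s$ from $\{b,b+R\}$ lies in $[1/4,1/2]$. Apply Lemma~\ref{lem:far} about the origin to each of the two source rings. In (b), cover $\mathcal U'$ by $O(1)$ discs of radius $\asymp e^{-b}$ whose quadruples lie in $\mathcal U$. For each disc, take $\eta=1$ on its double and apply Lemma~\ref{lem:far}.
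\end{proof}

\section{Rank of vertex sharing interactions in 2D}\label{sec:rank}

Fix a constant $s_*\ge1$. In type (i), choose it so that $\sum_{j\ge1}(\kappa e^{-s_*}/2)^{2j}/j!^2\le1/2$. The next three lemmas concern one \textbf{ring}
\[
\Omega=[s_0,s_0+R]\times I,\qquad s_*\le s_0=O(L),\qquad 10\le R\le\sqrt L .
\]
Let $K_\Omega$ be the block of $K$ whose targets and sources both have coordinates in $\Omega$. Let $k_\Omega$ be the operator on $L^2(\Omega,ds\,d\theta)$ with kernel
\[
k=e^{(\gamma/2-1)(s+s')}F(|x-y|).
\]

\begin{lemma}[Sampling]\label{lem:sample}
If $e^{-s_0-R}\ge hL^3$ and $|t|=O(L)$, then
\[
\Nc(K_\Omega/N,t)=\Nc\bigl(k_\Omega,\,t-\gamma s_0+O(\sqrt L)\bigr).
\]
\end{lemma}

\begin{proof}
Let $A_\Omega$ be the integral operator with kernel $F$ between the two pieces of the boxes, with Lebesgue measure. Since $dx=e^{-2s}ds\,d\theta$, it is unitarily equivalent to $e^{-\gamma s/2}k_\Omega e^{-\gamma s'/2}$. Hence $\Nc(A_\Omega,t)=\Nc(k_\Omega,t-\gamma s_0+O(R))$. It remains to compare $K_\Omega/N$ with $A_\Omega$.

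Cut $\Omega$ into cells $\omega=[b,b']\times I$ with $1/2\le b'-b\le1$. In a complex neighbourhood of $\Omega\times\Omega$ of fixed width, the factor $2\cosh(s-s')+2\cos\psi$ in~\eqref{eq:dist} has real part at least $1$. There $F(|x-y|)$ is analytic and bounded by $e^{O(L)}$. On each product of cells it is therefore within $e^{-cL}$ of a polynomial of degree $m=O(L)$ in each of $s,\theta,s',\theta'$, for any fixed $c$. We may replace $F$ by this piecewise polynomial, at the cost of shifting $t$ by $O(1)$.

Let $q(s,\theta)$ have degree at most $m$ in each variable on a cell $\omega$, and put $\rho=e^{-b}$. The cell contains $O(N\rho^2)$ particles, and Nikolskii's inequality gives $\sup|q|^2\le Cm^4\rho^{-2}\int_\omega|q|^2dx$. By Markov's inequality, $|q|\ge\frac12\sup|q|$ on a subrectangle with sides $\asymp m^{-2}$. Since $\rho\ge hL^3$, this subrectangle contains at least $cN\rho^2m^{-4}$ particles. Thus
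\[
cm^{-4}\int_\omega|q|^2dx\le\frac1N\sum_{x_i\in\omega}|q(x_i)|^2\le Cm^4\int_\omega|q|^2dx,
\]
and the same holds in $Y$.

Let $Z$ be the coefficient matrix of the piecewise polynomial kernel in orthonormal bases. The integral operator has the nonzero singular values of $Z$. The sampled matrix divided by $N$ is $S_XZS_Y^T$, where $S_X$ and $S_Y$ are injective with singular values in $[cm^{-2},Cm^2]$. So $\Nc(K_\Omega/N,t)=\Nc(A_\Omega,t+O(\log L))$.
\end{proof}

We next replace $k_\Omega$ by an operator that is diagonal in $s$. Let $\Lambda=(2\Zb+1)\pi/R$. The functions $e^{i\tau s}$, $\tau\in\Lambda$, form an orthogonal basis on $[s_0,s_0+R]$. Put
\[
e_\mu(\psi)=\frac{\cosh\mu\psi}{2\mu\sinh\pi\mu},\qquad
w_\tau(p)=\Bigl|\Gamma\Bigl(\frac\alpha4+i\frac{\tau+p}2\Bigr)\Gamma\Bigl(\frac\alpha4+i\frac{\tau-p}2\Bigr)\Bigr|^2 .
\]
Let $M_\tau$ be the operator on $L^2(I)$ whose kernel, for the three types, is
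\[
\text{(i) } e_\tau(\psi),\qquad
\text{(ii) } \frac{e_{\tau-i}(\psi)-e_{\tau+i}(\psi)}{4i\tau},\qquad
\text{(iii) } \int_\Rb e^{p\psi}w_\tau(p)\,dp .
\]
Let $\Gc=\bigoplus_{\tau\in\Lambda}M_\tau$, acting on $L^2(\Omega)$.

\begin{lemma}[Periodization]\label{lem:period}
There are a constant $c_F\ne0$ and an operator $V$ with $\|V\|,\|V^{-1}\|\le2$ such that $k_\Omega-c_FV\Gc V^{-1}$ is negligible.
\end{lemma}

\begin{proof}
Let $\chi$ restrict the targets to $s_0+1\le s\le s_0+R-1$. By Lemma~\ref{lem:far}(a), $(1-\chi)k_\Omega$ is negligible. It suffices to prove that $\chi(k_\Omega-c_FV\Gc V^{-1})$ and $(1-\chi)V\Gc V^{-1}$ are negligible.

(i) Work on the full annulus $s_0<s<s_0+R$. Here $\Dc=e^{2s}\Lc_\kappa$, where $\Lc_\kappa=\partial_s^2+\partial_\theta^2+\kappa^2e^{-2s}$. Thus $k$ is a constant multiple of a fundamental solution of $\Lc_\kappa$.

Let $G$ be the inverse of $-\Lc_0$ on functions that are antiperiodic in $s$. Then $\|G\|\le R^2$. On the mode $e^{i\tau s}$ it inverts $\tau^2-\partial_\theta^2$ on the circle, and its kernel between the angles $\theta$ and $\pi-\theta'$ is $e_\tau(\psi)$. So the block of $G$ between the two sectors is $\Gc$.

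Define an operator acting only in $s$ by
\[
Ve^{i\tau s}=e^{i\tau s}\sum_{j\ge0}\frac{(-\kappa^2e^{-2s}/4)^j}{j!\,(1-i\tau)(2-i\tau)\cdots(j-i\tau)} .
\]
Its $j$th term is a Fourier multiplier of norm at most $j!^{-2}$, followed by multiplication by $(-\kappa^2e^{-2s}/4)^j$. Hence $\|V-1\|\le1/2$. Comparing coefficients shows that $\Lc_\kappa V=V\Lc_0$ on antiperiodic functions.

Let $f$ be supported in the source sector, and put $u=VGV^{-1}f$. Then $-\Lc_\kappa u=f$. For a suitable $c_F$, the difference $kf-c_Fu$ solves the homogeneous equation in the whole annulus and has norm at most $e^{O(L)}\|f\|$. Lemma~\ref{lem:interior}(a) gives the first claim.

Now extend $GV^{-1}f$ antiperiodically. The series for $V$ then extends $u$ to $s_0-1<s<s_0+R+1$, with norm $O(R^2)\|f\|$. Since $V^{-1}f$ is also supported in the source sector, the extension satisfies $\Lc_\kappa u=0$ outside that sector. Lemma~\ref{lem:interior}(b), applied to the two end shells, gives the second claim.

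(ii) We have $\Delta^2(e^{-s}v)=e^{3s}\Lc v$, where
\[
\Lc=\bigl((\partial_s+1)^2+\partial_\theta^2\bigr)\bigl((\partial_s-1)^2+\partial_\theta^2\bigr).
\]
So $k=e^{s+s'}F$ is a constant multiple of a fundamental solution of $\Lc$. On $e^{i\tau s+in\theta}$, the symbol of $\Lc$ is
\[
\bigl(n^2+(\tau+i)^2\bigr)\bigl(n^2+(\tau-i)^2\bigr)=\bigl((n-1)^2+\tau^2\bigr)\bigl((n+1)^2+\tau^2\bigr)\ge\tau^2 .
\]
The antiperiodic inverse of $\Lc$ therefore has norm at most $R^2$. By partial fractions, its block between the sectors is $\Gc$. The argument of (i) applies with $V=1$.

(iii) Here $V=1$. With $v=s-s'$,
\[
k(v,\psi)=\Bigl(2\cosh\frac{v+i\psi}2\Bigr)^{-\alpha/2}\Bigl(2\cosh\frac{v-i\psi}2\Bigr)^{-\alpha/2}.
\]
Euler's beta integral and Fourier inversion give
\[
\Bigl(2\cosh\frac z2\Bigr)^{-\alpha/2}=\frac1{2\pi\Gamma(\alpha/2)}\int_\Rb\Bigl|\Gamma\Bigl(\frac\alpha4+i\xi\Bigr)\Bigr|^2e^{i\xi z}d\xi,\qquad|\operatorname{Im}z|<\pi .
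\]
Multiplying the two representations shows that the Fourier transform of $k$ in $v$ is a constant $c_F$ times the kernel of $M_\tau$. So $c_F\Gc$ has the kernel $\sum_{n\in\Zb}(-1)^nk(v+nR,\psi)$.

On the rows kept by $\chi$, we have $|v+nR|\ge1+(|n|-1)R$ for $n\neq0$. For these terms use
\[
k(v,\psi)=\sum_{j,l\ge0}\binom{-\alpha/2}j\binom{-\alpha/2}l e^{-(\alpha/2+j+l)|v|}e^{i(j-l)\psi}.
\]
Keeping $j,l<m$ and summing over $n\ne0$ produces $2m^2$ separable terms, with error $O(e^{-m})$. This proves the first claim.

The operator $\Gc$ commutes with antiperiodic translations, which are unitary. Its rows in an end shell are therefore equivalent to its rows in an inner shell. Those are negligible by the first claim and Lemma~\ref{lem:far}(a).
\end{proof}

\begin{lemma}[Counting modes]\label{lem:count}
For $|t|=O(L)$,
\[
\Nc(\Gc,t)=RD\,t_+^d+O(L^d+RL^{d-1}\log L).
\]
\end{lemma}

\begin{proof}
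Since $M_{-\tau}=M_\tau$, we describe the modes with $\tau>0$.

(i) and (ii). The kernel of $M_\tau$ is $\sum_\mu c_\mu e^{\mu\theta}e^{\mu\theta'}$. The sum runs over $\mu=\pm\tau$ in type (i) and over $\mu=\pm\tau\pm i$ in type (ii). The modes with $\tau<1$ contribute $O(R)$ to the count. For $\tau\ge1$, we have $|c_\mu|\asymp\tau^{-1}e^{-\pi\tau}$ in type (i) and $|c_\mu|\asymp\tau^{-2}e^{-\pi\tau}$ in type (ii).

The exponentials of type (ii) are related, by a fixed invertible matrix, to the four functions
\[
e^{\pm\tau\theta}\cos(\pi/4\mp\theta),\qquad e^{\pm\tau\theta}\sin(\pi/4\mp\theta).
\]
Their norms are $\asymp\tau^{-1/2}e^{\pi\tau/4}$ and $\asymp\tau^{-3/2}e^{\pi\tau/4}$. As $\tau\to\infty$, the two pairs concentrate at opposite ends of $I$. After rescaling, each pair tends to multiples of $e^{-v}$ and $ve^{-v}$ on $(0,\infty)$. So the Gram matrix of the normalized functions has an invertible limit, and by continuity it is uniformly invertible for $\tau\ge1$. The same holds for the pair $e^{\pm\tau\theta}$ in type (i).

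Hence $M_\tau$ has exactly $\gamma$ nonzero singular values, each equal to $\exp(-\pi\tau/2+O(\log(2+\tau)))$. For $z\ge0$, the set $\Lambda$ has $Rz/\pi+O(1)$ points in $[-z,z]$. Taking $z=2t_+/\pi+O(\log L)$ gives the count $2\gamma Rt_+/\pi^2+O(R\log L)$, as required.

(iii) Stirling's formula gives
\begin{equation}\label{eq:w}
c(1+\tau+|p|)^{-2}\le w_\tau(p)\,e^{\pi\max(\tau,|p|)}\le C .
\end{equation}
We have $M_\tau=EE^*$, where $E:L^2(\Rb)\to L^2(I)$ is given by
\[
Ev(z)=\int_\Rb e^{pz}w_\tau(p)^{1/2}v(p)\,dp .
\]
In particular $\|M_\tau\|\le Ce^{-\pi\tau/2}$.

Let $2\le t=O(L)$. For $\tau<2t/\pi$, define $a$ by $\tau P(a)=t$ and put $n_\tau=\tau Q(a)/\pi$. For $\tau\ge2t/\pi$, put $n_\tau=0$. We shall prove
\begin{equation}\label{eq:fibre}
\Nc(M_\tau,t-C\log L)\le n_\tau\le\Nc(M_\tau,t+C\log L)+2 .
\end{equation}
The norm bound settles $\tau\ge2t/\pi$, so assume $\tau<2t/\pi$.

\smallskip\noindent\emph{Step 1: the obstacle problem.}
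Write $z=\theta+iy$, and let $S$ be the strip $|\theta|<\pi/2$. On the quarter strip $0<\theta<\pi/2$, $y>0$, set
\[
W(z)=\Bigl(1-\frac a{\cos2z}\Bigr)^{1/2},\qquad u(z)=\tau\operatorname{Re}\int_{\pi/2}^zW(\zeta)\,d\zeta .
\]
The radicand lies in the lower half-plane. With the principal root, $u_\theta=\tau\operatorname{Re}W\ge0$ and $u_y=-\tau\operatorname{Im}W\ge0$. The only unbounded singularity of $W$ is an inverse square root at $\pi/4$. Extend $u$ evenly in $\theta$ and $y$ to a bounded continuous function on $\overline S$. Put
\[
I_a=\{\theta\in I:\cos2\theta\le a\},\qquad \Sigma=\{iy:\cosh2y\ge a\}.
\]
On the boundary of the quarter strip, $W$ is imaginary where $0<\cos2z<a$ and real elsewhere. This has the following consequences.
\begin{enumerate}[(a)]
\item We have $u=0$ on $\partial S$.
\item We have $u(\pi/4)=-\tau P(a)/2=-t/2$. Hence $u=-t/2$ on $I_a$, and $u\le-t/2$ on $I$ by monotonicity.
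\item Since $W\to1$ uniformly as $y\to\infty$, the function $u$ increases in $|y|$ to $\tau(|\theta|-\pi/2)$. So $u\le\tau(|\theta|-\pi/2)$ on $S$. Equality holds on $\Sigma$, along which $u_y=0$.
\item The jumps of the normal derivative across the axes show that $\Delta u/2\pi$ is the sum of a nonnegative measure on $\Sigma$ and the measure
\[
d\nu=\frac\tau\pi\Bigl(\frac a{\cos2\theta}-1\Bigr)_+^{1/2}d\theta\quad\text{on }I,\qquad \nu(I)=n_\tau .
\]
\end{enumerate}
For $\xi\in I$, the map $\beta_\xi(z)=\sin\frac{z-\xi}2\big/\cos\frac{z+\xi}2$ sends $S$ conformally onto the unit disc. Let
\[
g(z,\xi)=-\log|\beta_\xi(z)|,\qquad U(z)=\int g(z,\xi)\,d\nu(\xi),\qquad \varphi=u+U.
\]
Then $\varphi$ is bounded, continuous and subharmonic. It is harmonic off $\Sigma$ and vanishes on $\partial S$.

\smallskip\noindent\emph{Step 2: the nodes.}
Let $n=\lfloor n_\tau/2\rfloor$. For $1\le j\le n$, define $\xi_j\in I_a$ by $\nu([0,\xi_j])=j$, and put $\xi_{-j}=-\xi_j$. Since $P(a)\ge\sqrt a$, the density of $\nu$ is at most $t(\cos2\theta)^{-1/2}$. So the nodes are at distance at least $cL^{-2}$ from each other and from $0$. Put $B=\prod_j\beta_{\xi_j}$ and $B_j=B/\beta_{\xi_j}$. We claim that
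\begin{equation}\label{eq:B}
\begin{gathered}
|B|,\,|B_j|\le L^Ce^{-U}\ \text{ on }S,\\
|B|\ge L^{-C}e^{-U}\ \text{ on }i\Rb,\qquad |B_j(\xi_j)|\ge L^{-C}e^{-U(\xi_j)} .
\end{gathered}
\end{equation}

To see this, let $g^*=\min(g,3\log L)$. The function $\xi\mapsto g(z,\xi)$ is unimodal, because it is a decreasing function of the hyperbolic distance from $z$ to a point moving along a geodesic. So $g^*(z,\cdot)$ has supremum and total variation $O(\log L)$. The distribution function of $\nu$ differs by $O(1)$ from that of the nodes, even if one node is omitted. Integration by parts gives
\[
\sum_jg^*(z,\xi_j)=\int g^*(z,\xi)\,d\nu(\xi)+O(\log L).
\]
Also $g\le\log_+(1/|z-\xi|)+C$, so $\int(g-g^*)\,d\nu=O(tL^{-3/2})=O(1)$. Finally $g\ge g^*$, with equality when $|z-\xi|\ge cL^{-2}$. These facts prove~\eqref{eq:B}.

\smallskip\noindent\emph{Step 3: the upper bound.}
Let $p_0$ be a sufficiently large constant multiple of $L$, and let $E_0$ be $E$ with the integral restricted to $|p|\le p_0$. Then $\|E-E_0\|\le Ce^{-\pi p_0/4}\le e^{-t}$. For $\|v\|=1$, the function $f=E_0v$ is entire, and~\eqref{eq:w} gives
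\[
|f(z)|\le C\sqrt L\,e^{\tau(|\theta|-\pi/2)}\quad\text{on }\overline S .
\]
Suppose that $f$ vanishes at the $2n$ nodes. Then $\log|f/B|-\varphi$ is subharmonic and bounded above on $S\setminus\Sigma$. It is at most $C\log L$ on $\partial S$ by (a), and on $\Sigma$ by (c) and~\eqref{eq:B}. The Phragm\'en--Lindel\"of principle extends this bound to $S$.

By~\eqref{eq:B} and (b), it follows that $|f|\le L^Ce^{u}\le L^Ce^{-t/2}$ on $I$. Vanishing at the nodes imposes $2n$ linear conditions on $v$. Hence $\sigma_{2n+1}(E)\le L^Ce^{-t/2}$, which is the first inequality in~\eqref{eq:fibre}.

\smallskip\noindent\emph{Step 4: the lower bound.}
Assume $n\ge1$, as otherwise there is nothing to prove. We use the one-variable case of the Ohsawa--Takegoshi theorem~\cite{OT}: if $\Phi$ is subharmonic on the unit disc and $\Phi(0)>-\infty$, there is a holomorphic $H$ with $H(0)=1$ and $\int|H|^2e^{-\Phi}\le Ce^{-\Phi(0)}$, where $C$ is absolute.

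Take $\Phi=2\varphi\circ\beta_{\xi_j}^{-1}$ and set $h_j=(H\circ\beta_{\xi_j})\,\beta_{\xi_j}'/\beta_{\xi_j}'(\xi_j)$. Since $|\beta_{\xi_j}'(\xi_j)|\asymp1$, we obtain
\[
h_j(\xi_j)=1,\qquad\int_S|h_j|^2e^{-2\varphi}\le Ce^{-2\varphi(\xi_j)} .
\]
The functions $f_j=h_jB_j/B_j(\xi_j)$ satisfy $f_j(\xi_l)=\delta_{jl}$. Define $\|f\|_*^2=\int_S|f|^2e^{-2\tau(|\theta|-\pi/2)}$. By (c), \eqref{eq:B} and (b),
\[
\|f_j\|_*^2\le\int_S|f_j|^2e^{-2u}\le L^Ce^{-2u(\xi_j)}=L^Ce^t .
\]

Let $f=\sum b_jf_j$ with $\sum|b_j|^2=1$. Then $\|f\|_*\le L^Ce^{t/2}$ and $\max_I|f|\ge cL^{-1/2}$. By the Paley--Wiener theorem for a strip, $f(z)=\int e^{pz}q(p)\,dp$ for some $q$, and Plancherel's identity gives
\[
\|f\|_*^2=2\pi\int|q(p)|^2\int_{-\pi/2}^{\pi/2}e^{2p\theta-2\tau(|\theta|-\pi/2)}d\theta\,dp
\ \ge\ c\int|q(p)|^2\frac{e^{\pi\max(\tau,|p|)}}{1+\tau+|p|}\,dp .
\]
The inequality comes from intervals of length $(1+\tau+|p|)^{-1}$ at $\theta=0$ and at $\theta=\pm\pi/2$.

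Put $v=qw_\tau^{-1/2}\mathbf 1_{|p|\le p_0}$. Then $\|v\|\le L^Ce^{t/2}$ by~\eqref{eq:w}. The Cauchy--Schwarz inequality gives $|f-Ev|\le Ce^{-p_0/2}\|f\|_*\le e^{-L}$ on $I$. It also gives $|Ev|\le e^{O(L)}$ for $|\theta|\le3\pi/8$. So on $I$, the function $Ev$ is within $e^{-L}$ of a polynomial of degree $O(L)$. Nikolskii's inequality now yields $\|Ev\|_{L^2(I)}\ge cL^{-3/2}$.

The map $(b_j)\mapsto v$ is linear, and this last bound shows that it is injective. Hence $\sigma_{2n}(E)\ge L^{-C}e^{-t/2}$, which completes the proof of~\eqref{eq:fibre}.

\smallskip\noindent\emph{Step 5: summation.}
The quantity $n_\tau=(t/\pi)Q(a)/P(a)$ decreases in $\tau$ and is at most $t/\pi$. Substituting $\tau=t/P(a)$, we get
\[
\sum_{\tau\in\Lambda}n_{|\tau|}=\frac R\pi\int_0^{2t/\pi}n_\tau\,d\tau+O(t)=\frac{RJt^2}{\pi^2}+O(t).
\]
Only $O(RL)$ modes have $n_{|\tau|}>0$. Summing~\eqref{eq:fibre}, with $t$ shifted by $\pm C\log L$, proves the lemma for $t\ge2+C\log L$. Smaller $t$ follow by monotonicity.
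\end{proof}

\begin{theorem}[Rank of vertex sharing interactions]\label{thm:main}
Let $F$ be a fixed kernel of type (i), (ii) or (iii), and let the particles be quasi-uniform near the vertex with constant $C_0$. For all $N\ge2$ and $L=\log(1/\epsilon)\ge2$,
\[
r_\epsilon(K)=\frac{D}{\gamma(d+1)}\Bigl[L^{d+1}-\Bigl(L-\frac\gamma2\log N\Bigr)_+^{d+1}\Bigr]
+O\bigl(L^{d-1/2}\min(L,\log N)+L^d\log L\bigr).
\]
The implied constant depends only on $F$ and $C_0$. In particular, the relative error tends to zero whenever $L\to\infty$ and $\log N/\log L\to\infty$.
\end{theorem}

\begin{proof}
For bounded $N$, both the rank and the main term are $O(L^d)$. The case of bounded $L$ follows from that of large $L$, because $r_\epsilon$ is monotone in $\epsilon$. So let both $N$ and $L$ be large.

\emph{The largest singular value.} Put $\alpha'=\alpha$ in type (iii) and $\alpha'=1$ otherwise. By~\eqref{eq:dist}, $|K_{ij}|^2\le C|x_i|^{-\alpha'}|y_j|^{-\alpha'}$. For every $\rho>0$, at most $CN\rho^2$ particles lie within $\rho$ of the vertex. Summing over dyadic distances gives
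\begin{equation}\label{eq:core}
\sum_{|x_i|\le\rho}\ \sum_j|K_{ij}|^2\le CN^2\rho^{2-\alpha'},
\end{equation}
and likewise for columns. Hence $\sigma_1(K)\le CN$.

For a small fixed $\rho$, each box has at least $cN$ particles at distances in $[\rho/2,\rho]$ from the vertex. On the corresponding submatrix, the real or the imaginary part of $F$ has one sign and is bounded away from zero. So $\sigma_1(K)\asymp N$, and $r_\epsilon(K)=\Nc(K/N,L+O(1))$.

\emph{Removing the ends.} Let $T=\min(\frac12\log N,\,C_1L)$, where $C_1\ge1/\gamma$ is a large constant. Consider the rows and columns with $s>T$. If $T=C_1L$, then~\eqref{eq:core} shows that their contribution to $K/N$ has norm at most $e^{-2L}$. Otherwise they occupy $O(1)$ shells.

The rows and columns with $s<s_*$ or $T-3\log L<s\le T$ occupy $O(\log L)$ shells. By Lemma~\ref{lem:far}(a), deleting all these rows and columns shifts the threshold by $O(1)$ and changes the count by $O(L^d\log L)$. If the remaining interval $[s_*,T-3\log L]$ is empty or has length below $10$, we delete it in the same way. The main term is then $O(L^d\log L)$, and the theorem holds.

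\emph{Cutting into rings.} Otherwise divide this interval into $n_*\le1+T/\sqrt L$ intervals $[s_j,s_j+R]$ with $10\le R\le\sqrt L$. Let $\Omega_j$ be the corresponding rings.

The block that couples one ring to all rings nearer the vertex is negligible. Indeed, its innermost shell is covered by Lemma~\ref{lem:far}(a), and the rest by Lemma~\ref{lem:far}(b). The part of $K/N$ outside the diagonal blocks $K_{\Omega_j}/N$ is a sum of fewer than $2n_*$ such blocks. Therefore
\[
r_\epsilon(K)=\sum_j\Nc\bigl(K_{\Omega_j}/N,\,L+O(1)\bigr)+O(n_*L^d+L^d\log L).
\]

\emph{Summing over rings.} Every ring satisfies $e^{-s_j-R}\ge hL^3$. Lemmas~\ref{lem:sample}, \ref{lem:period} and~\ref{lem:count}, together with~\eqref{eq:weyl}, show that the $j$th term equals
\[
RD\,(L-\gamma s_j)_+^d+O(L^d+RL^{d-1/2}).
\]
The function $(L-\gamma s)_+^d$ has Lipschitz constant $O(L^{d-1})$ on $s\ge0$. Hence
\[
r_\epsilon(K)=D\int_0^T(L-\gamma s)_+^d\,ds+O(TL^{d-1/2}+L^d\log L).
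\]
Since $C_1\ge1/\gamma$, we have $(L-\gamma T)_+=(L-\frac\gamma2\log N)_+$. Evaluating the integral gives the formula. The main term is $\asymp L^d\min(L,\log N)$, which gives the last assertion.
\end{proof}

\begin{corollary}\label{cor:operator}
The integral operator from $L^2(Y)$ to $L^2(X)$ with kernel $F$ has singular values
\[
\sigma_j=\exp\bigl(-\pi\sqrt j+O(j^{1/4})\bigr)
\]
in types (i) and (ii). In type (iii),
\[
\sigma_j=\exp\Bigl(-\bigl(3\pi^2(2-\alpha)j/J\bigr)^{1/3}+O(j^{1/6})\Bigr).
\]
\end{corollary}

\begin{proof}
Repeat the preceding proof with $T=C_1L$ and with integrals in place of sums. Only the first paragraph of the proof of Lemma~\ref{lem:sample} is needed. The number of singular values above $e^{-L}$ is then $DL^{d+1}/(\gamma(d+1))+O(L^{d+1/2})$. Inverting this relation gives the result.
\end{proof}

\section{Consequences for HODLR2D}\label{sec:hodlr}

\subsection{Storage}
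In this subsection $N$ is the total number of particles. They form a cell-centred grid on $[-1,1]^2$, the kernel is $\log r$, and each leaf of the quadtree holds a fixed number of them.

HODLR2D compresses a pair of boxes at the first level at which they are distinct and share no edge. We store each such $n\times n$ block through its truncated singular value decomposition at relative tolerance $\epsilon$, which takes $2nr_\epsilon$ numbers. Let $\mathcal S$ be the total storage, including the dense leaf blocks.

\begin{corollary}\label{cor:storage}
Uniformly in $N$ and $L\ge2$, we have $\mathcal S=O(NL^2\log N)$. If $\log N=\lambda L$ with $\lambda>0$ fixed, then
\[
\mathcal S=\frac{6}{\pi^2\log4}\Bigl(\lambda-\frac{1-(1-\lambda)_+^3}3\Bigr)NL^3+O(NL^{5/2}).
\]
In the same regime, the $\mathcal H$-matrix that compresses only well separated boxes stores $O(NL^2)$ numbers.
\end{corollary}

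\begin{proof}
A box at level $l$ holds $n_l=N/4^l$ particles. Rescaling it to unit size adds a constant of size $O(l)$ to the kernel, which is a change of rank one.

If $n_l$ is bounded, so is the rank. Otherwise, each admissible block has two sub-blocks of proportional size on which the values of $\log r$ differ by a fixed amount. On one of them the entries have one sign and are bounded away from zero. Hence $cn_l\le\sigma_1\le Cln_l$.

By Lemma~\ref{lem:far}, the well separated blocks therefore have rank $O(L)$. They cost $O(NL)$ per level in either format, and the dense blocks cost $O(N)$ in total. This proves the last assertion.

By Theorem~\ref{thm:main}, the vertex sharing blocks have rank $O(L^2)$, which proves the first assertion. When $\log N=\lambda L$, the factor $l$ in $\sigma_1$ shifts the threshold by only $O(\log L)$. Their rank is then $\pi^{-2}[L^2-(L-\log n_l)_+^2]+O(L^{3/2})$.

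Level $l$ has $4(2^l-1)^2$ ordered vertex sharing pairs. Of these, $4(2^{l-1}-1)^2$ lie inside a block compressed earlier, leaving $3\cdot4^l+O(2^l)$. Consecutive values of $\log n_l$ differ by $\log4$, so
\[
\mathcal S=\frac{6N}{\pi^2\log4}\int_0^{\lambda L}\bigl[L^2-(L-v)_+^2\bigr]dv+O(NL^{5/2}).
\]
Evaluating the integral completes the proof.
\end{proof}

At fixed $\epsilon$, the bound $O(N\log^2N\log\log N)$ of~\cite{KGA} thus improves to $O(N\log N)$ for this truncation. When $N$ is a power of $1/\epsilon$, the vertex sharing blocks dominate the storage. This asymptotic statement does not conflict with the savings over $\mathcal H$-matrices that~\cite{KGA} measures at moderate $N$.

\subsection{Comparison with reported ranks}
The plots in~\cite[Section 3]{KGA} use $\epsilon=10^{-14}$ and up to $N=40000$ particles per box. The table lists the leading term of Theorem~\ref{thm:main} at that tolerance. The last row uses a rough numerical quadrature for $J$, on which no proof depends.
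\begin{center}
\begin{tabular}{lcccc}
\toprule
Kernel & $N=2500$ & $N=10000$ & $N=40000$ & $N\to\infty$\\
\midrule
$\log r$, $H_0^{(1)}$, $Y_0$ & 45 & 52 & 58 & 105\\
$r^2\log r$ & 77 & 86 & 93 & 105\\
$1/r$ (to the nearest ten) & 120 & 140 & 160 & 390\\
\bottomrule
\end{tabular}
\end{center}
The values for finite $N$ are close to the heights of the published curves, as far as these can be read from the plots. This is only a consistency check, since the constants in our error terms are not explicit.

\section{Conclusion}
For particles that are quasi-uniform near the vertex, we have found the leading term of the numerical rank of a vertex sharing block for each of the five kernels plotted in~\cite{KGA}. It is a quadratic or cubic polynomial in $\log N$ until $N$ reaches $\epsilon^{-2/\gamma}$, and constant afterwards. These ranks also limit any other compression method, such as adaptive cross approximation, that achieves the same relative error in the spectral norm. We do not claim that the error term is optimal, and we have not treated wave numbers that grow with $N$.

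\end{document}
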